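# Distributed Model Predictive Control for Reference Tracking Can Deadlock Despite Reconfigurable Terminal Ingredients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Predictive Control (MPC) for tracking steers a constrained system to its target through artificial equilibria. Recent distributed schemes optimize the terminal ingredients online and let these equilibria come arbitrarily close to the constraints. This paper shows that such schemes can deadlock, even when the online problem is convex and solved exactly. Take any controllable linear system with at least two inputs and all controllability indices at least two, any positive definite weights, and any horizon no shorter than the largest index. We construct polytopic state constraints under which all but an arbitrarily small fraction of set-point changes are never completed. The constraints depend on the horizon and the weights. They simultaneously defeat the scheme of Aboudonia et al., the untightened maximal invariant set for tracking, and the family of all terminal sets and nonlinear controllers compatible with the terminal cost. If the equilibria keep a margin $\varepsilon$ from the constraints, the same changes take $\Omega(1/\varepsilon)$ steps, and contractive terminal sets attain this order. A second example, with fixed constraints, makes the scheme of Aboudonia et al. fail for every sufficiently long horizon, from an initial equilibrium that depends on the horizon.

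## 1 Introduction

Artificial equilibria are the standard tool for tracking piecewise constant references with MPC [2, 3]. The scheme in [2] uses the maximal invariant set for tracking, which is carried over to distributed MPC in [4]. Ellipsoidal terminal sets that follow the network structure are used in [5] and are adapted online for regulation in [6]. Aboudonia et al. [1] optimize the sizes and centres of the local terminal sets together with the terminal controller. Their scheme, called RTI, is a semidefinite program. They also give a diagonally dominant restriction, RTI+DD, and a variant with a fixed gain appears in [7].

These schemes differ in how close the artificial equilibrium may come to the constraints. In [2], it must satisfy the constraints scaled by a factor $1-\varepsilon$. This margin guards against the loss of controllability at active constraints [3, 8], and the tutorial [3] notes that the factor can be taken arbitrarily close to one. The exponential stability and performance bounds in [9] also assume a margin. In [1], the equilibrium only has to be interior, and [7] imposes no margin. Both papers state that the closed loop converges to the target.

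In this work, we determine what reconfiguration can achieve when the margin is small or absent. It is known that a system placed at a boundary equilibrium may be unable to leave it. We show that the controller can steer the system towards such an equilibrium when both the start and the target are well inside the set of admissible equilibria. This resembles jamming in constrained gradient methods [10], except that here every step is the global optimum of a predictive control problem. There are three results.

1. For every system, cost and horizon as in the abstract, one polytope of state constraints deadlocks all the terminal families of Section 3 (Theorem 4.1). This disproves convergence from all feasible states in [1] and [7]. Allowing arbitrary terminal sets and controllers for the same terminal cost does not restore it.
2. With margin $\varepsilon$, all these families need order $1/\varepsilon$ steps on that polytope. Contractive terminal sets achieve this order on every compact polytope containing the origin in its interior (Theorem 4.2). In comparison, the usual argument [9, Lemma 2] guarantees a cost decrease of order $\varepsilon^2$ per step.
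3. For one fixed network of two scalar subsystems and every sufficiently long horizon, RTI has no minimizer at some interior equilibrium. If boundary equilibria are admitted, its first input makes the target permanently unreachable (Theorem 5.1).

Section 2 formulates the problem, and Section 3 identifies the schemes covered. Section 4 gives the lower and upper bounds. Two examples are solved analytically in Section 5, and Section 6 concludes.

## 2 PROBLEM FORMULATION

Consider a connected network of $M$ subsystems $x_i^+=A_ix_{N_i}+B_iu_i$. The vector $x_{N_i}=W_ix$ collects the states of subsystem $i$ and of its neighbours, with which it shares dynamics or constraints. The overall system is
$$x^+=Ax+Bu,\qquad x\in\mathcal X\subset\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m .$$
The pair $(A,B)$ is controllable, $B$ has full column rank, and $\mathcal X,\mathcal U$ are compact polytopes with the origin in their interiors.

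An equilibrium $x_e=Ax_e+Bu_e$ determines its input $u_e$ linearly. For $\varepsilon\in[0,1)$, let $\mathcal Z_\varepsilon$ be the set of equilibria with $(x_e,u_e)\in(1-\varepsilon)(\mathcal X\times\mathcal U)$. Let $\mathcal Z^\circ$ be the set of those with $(x_e,u_e)\in\operatorname{int}(\mathcal X\times\mathcal U)$. The set $\mathcal Z$ of allowed artificial equilibria is either $\mathcal Z_\varepsilon$ or, as in [1], $\mathcal Z^\circ$. In the latter case we put $\varepsilon=0$.

The terminal ingredients affect the optimal input only through the *terminal family* $\mathcal F\subset\mathcal X\times\mathcal Z$. This is the set of pairs (terminal state, artificial equilibrium) for which some allowed ingredients exist. For a target equilibrium $x_r$, the problem at time $k$ is
$$
\begin{aligned}
\min\ &\sum_{t=0}^{T-1}\big(\|x(t)-x_e\|_Q^2+\|u(t)-u_e\|_R^2\big)+\|x(T)-x_e\|_P^2+\|x_e-x_r\|_S^2\\
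\text{s.t. }&x(0)=x^k,\quad (x(T),x_e)\in\mathcal F,\\
&x(t+1)=Ax(t)+Bu(t),\quad (x(t),u(t))\in\mathcal X\times\mathcal U,\quad 0\le t<T .
\end{aligned}\tag{1}
$$
Here $Q=\sum_iW_i^\top Q_iW_i$, the matrices $R,P,S$ are block diagonal, and all local weights $Q_i,R_i,P_i,S_i$ are positive definite. A feasible point of (1) is called a *plan*. The closed loop applies the first input of any optimal plan and is defined as long as one exists.

For $\gamma\ge1$, we call $\mathcal F$ *$\gamma$-regular* if it has two properties.

**(R1)** For every $\bar x\in\mathcal Z$, the family contains $(\bar x,\bar x)$ and the segment from $(\bar x,\bar x)$ to any other pair in $\mathcal F$.

**(R2)** For every $(x,x_e)\in\mathcal F$, there is $u\in\mathcal U$ such that $x^+=Ax+Bu$ satisfies $(x^+,x_e)\in\mathcal F$ and $\|x-x_e\|\le\gamma\|x^+-x\|$.

Property (R1) allows terminal ingredients to be shrunk towards an equilibrium. Property (R2) gives recursive feasibility and says that the terminal controller moves at a speed at least proportional to the remaining distance.

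## 3 REGULARITY OF RECONFIGURABLE SCHEMES

We show that the schemes of interest are regular with a constant that does not depend on the constraints. Define
$$\beta=\max\Big\{1,\frac{\lambda_{\max}(P)}{\min_i\lambda_{\min}(Q_i)}\Big\},\qquad \chi=\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}},\qquad \gamma_0=2\chi\beta^{(M+1)/2}.$$

Consider a triple $(x_e,\mathcal X_f,\kappa)$ with $x_e\in\mathcal Z$, $\mathcal X_f\subset\mathcal X$ and $\kappa:\mathcal X_f\to\mathcal U$. We call it *valid* if, for all $x\in\mathcal X_f$, the successor $x^+=Ax+B\kappa(x)$ lies in $\mathcal X_f$ and
$$\|x^+-x_e\|_P^2-\|x-x_e\|_P^2\le-\|x-x_e\|_Q^2-\|\kappa(x)-u_e\|_R^2.\tag{2}$$
To *shrink* a triple towards an allowed equilibrium $(\bar x,\bar u)$, apply the map $(x,u)\mapsto(1-\theta)(x,u)+\theta(\bar x,\bar u)$, with $\theta\in[0,1)$, to $(x_e,u_e)$ and to the graph of $\kappa$. This preserves validity, because the constraints are convex and both sides of (2) are multiplied by $(1-\theta)^2$.

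**Proposition 3.1.** *Take a class of valid triples that contains $(\bar x,\{\bar x\},\bar u)$ for every $\bar x\in\mathcal Z$. Let $\mathcal F$ be the set of pairs $(x,x_e)$ with $x\in\mathcal X_f$ for some triple $(x_e,\mathcal X_f,\kappa)$ in the class. If $\mathcal F$ is convex, or if the class is closed under shrinking, then $\mathcal F$ is $\gamma_0$-regular.*

*Proof.* Either hypothesis gives (R1). By (2), $\|x^+-x_e\|_P\le\sqrt{1-1/\beta}\,\|x-x_e\|_P$. Hence $\|x^+-x\|_P\ge\|x-x_e\|_P/(2\beta)$, which gives (R2) with constant $2\chi\beta\le\gamma_0$. ∎

The convex case covers the terminal equality constraint and the families in [2] and [7]. The other case covers all products of ellipsoids with affine controllers, which is the problem that [1] sets out to approximate. It also covers the class of *all* valid triples.

RTI needs a separate argument, because its matrix inequalities weight the decrease condition by the radii. Its variables include the radii $a_i\ge0$, the centre $x_e$ and $Y_i=K_ia_{N_i}$, where $a_{N_i}$ is the diagonal matrix of the radii in the neighbourhood of $i$. Linear matrix inequalities ensure that the set $\{x:\|x_i-x_{e_i}\|_{P_i}\le a_i\ \forall i\}$ contains $x(T)$ and is admissible and invariant under $u=u_e+K(x-x_e)$ [1, Propositions 3.1–3.3]. The stability conditions [1, Proposition 3.4] are
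$$
\begin{bmatrix}
a_iP_{ii}+F_i&*&*&*\\
A_ia_{N_i}+B_iY_i&a_iP_i^{-1}&*&*\\
Q_i^{1/2}a_{N_i}&0&a_iI&*\\
R_i^{1/2}Y_i&0&0&a_iI
\end{bmatrix}\succeq0,\qquad F_i\preceq\bar F_i,\qquad\sum_iW_i^\top\bar F_iW_i\preceq0.\tag{3}
$$
Here $P_{ii}$ is $P_i$ padded with zeros, and $F_i,\bar F_i$ are the variables called $v_{5,i},v_{6,i}$ in [1].

**Proposition 3.2.** *The terminal families of RTI and RTI+DD are $\gamma_0$-regular and closed relative to $\mathcal X\times\mathcal Z$.*

*Proof.* If $a_i=0$, the third block row of (3) forces $a_{N_i}=0$. By connectivity, the radii are all zero or all positive. In the first case $x(T)=x_e$, and (R2) is trivial. Conversely, $x(T)=x_e$ with zero radii and zero auxiliary variables satisfies all the matrix inequalities, with diagonal dominance. Both families are projections of convex sets, so (R1) follows.

Suppose that the radii are positive. Let $z\in\mathbb R^n$ and $z^+=(A+BK)z$. Evaluate the Schur complement of (3) at $a_{N_i}^{-1}z_{N_i}$ and sum over $i$ to obtain
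$$\sum_ia_i^{-1}\big(\|z_i^+\|_{P_i}^2-\|z_i\|_{P_i}^2+\|z_{N_i}\|_{Q_i}^2+\|K_iz_{N_i}\|_{R_i}^2\big)\le0.\tag{4}$$
Taking $z$ supported on a neighbour $j$ of $i$ gives $a_j\le\beta a_i$. Thus any two radii differ by a factor of at most $\beta^{M-1}$. For the norm $|z|_a^2=\sum_ia_i^{-1}\|z_i\|_{P_i}^2$, (4) also gives
$$|z^+|_a^2\le(1-1/\beta)|z|_a^2.\tag{5}$$
Therefore $|z|_a\le2\beta|z^+-z|_a$, and so $\|z\|\le\gamma_0\|z^+-z\|$. This is (R2).

For closedness, it suffices to show that all variables are bounded. The radii are bounded because $\mathcal X$ is, and (4) then bounds $K$ and $Y_i$. The S-procedure multipliers are nonnegative, and the corner entries of their matrix inequalities bound their sums. Finally, $\bar F_i\succeq F_i\succeq-a_iP_{ii}$, and the last inequality in (3) bounds these matrices from above. ∎

**Remark 3.1.** Suppose that the matrix inequalities have one solution with positive radii. Scaling it down and moving its centre realizes every pair $(\bar x,\bar x)$ with $\bar x\in\mathcal Z^\circ$. For $\mathcal Z\subset\mathcal Z^\circ$, requiring positive radii therefore does not change the family.

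## 4 DEADLOCK AND SETTLING TIME

For the lower bound, we assume that
$$m\ge2,\qquad\operatorname{rank}[B\ \ AB]=2m.\tag{6}$$
The rank condition says that the controllability indices $\nu_1,\dots,\nu_m$ are all at least two. Let $\nu$ be the largest of them.

By Brunovský's theorem [11], there is an output $y=Hx\in\mathbb R^m$ with the following properties. In suitable linear coordinates, $x(t)$ lists the values $y_i(t),\dots,y_i(t-\nu_i+1)$ for all $i$. For each $x(t)$, the map $u(t)\mapsto y(t+1)$ is a bijection. Hence, for fixed matrices $\Phi_j,\Psi_j$, the trajectories of the system are exactly
$$x(t)=\sum_{j=0}^{\nu-1}\Phi_j\,y(t-j),\qquad u(t)=\sum_{j=-1}^{\nu-1}\Psi_j\,y(t-j),\tag{7}$$
where the sequence $y$ is free.

We call $y$ the *position* and $v(t)=y(t)-y(t-1)$ the *velocity*. Since every $\nu_i\ge2$, the velocity is a linear function of the state. Equilibria correspond to constant sequences, and we identify them with their positions. The positions of $x_e$ and $x_r$ are denoted by $c$ and $r$.

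Fix $L\ge1$ and any compact polytopes $\mathcal X_0,\mathcal U$ with the origin in their interiors. Representation (7) is preserved by invertible linear changes of $y$. We may therefore arrange that
$$\|x_e-x_r\|_S^2=\sigma\|c-r\|^2\quad\text{for some }\sigma>0,$$
and, by rescaling, that every sequence with $\|y(t)\|_\infty\le L+6$ gives $(x(t),u(t))\in\operatorname{int}(\mathcal X_0\times\mathcal U)$.

Define the *slack* $s(y)=1-|y_1-y_2|$ and the polytope
$$\mathcal X_\tau=\big\{x\in\mathcal X_0:\ \|y\|_\infty\le L+6,\ \ \tau|v_1|\le s(y),\ \ 2\tau|v_i|\le s(y)\ \text{for }i\ge2\big\}.\tag{8}$$
For $\mathcal X=\mathcal X_\tau$, the equilibria form a corridor that does not depend on $\tau$:
$$\mathcal Z_\varepsilon=\{c:\ \|c\|_\infty\le(1-\varepsilon)(L+6),\ s(c)\ge\varepsilon\}.$$
Two equilibria with slack at least $\delta$ can be joined along a straight line in $\lceil4\tau(L+6)/\delta\rceil+\nu$ admissible steps. We will see that the controller instead advances the fast coordinate $y_1$, using up the slack that all coordinates need in order to move.

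By (7), the stage cost at time $t$ equals $q(w,w)$, where $w=(y(j)-c)_{t-\nu<j\le t+1}$ and $q$ is a fixed positive semidefinite bilinear form. Choose $\Lambda$ with $|q(w,p)|\le\Lambda\|w\|_\infty\|p\|_\infty$, and set
$$b=2\max\Big\{1,\ \|H\|_{2\to\infty}\sum_j\|\Phi_j\|_{\infty\to2}\Big\},\qquad C_*=16b\Big(m(L+6)+\frac{\nu\Lambda}{\sigma}\Big).$$
Through Theorem 4.1, we take $\mathcal X=\mathcal X_\tau$, a $\gamma$-regular family $\mathcal F$, a target $r\in\mathcal Z_0$, and
$$T\ge\nu,\qquad\tau\ge C_*(T+\gamma),\qquad 0\le\varepsilon\le1/(L+6).\tag{9}$$
We write $\eta=b(T+\gamma)/\tau$, so that $\eta\le b/C_*<1/4$.

The closed loop starts at an equilibrium $y^0\in\mathcal Z\cap\mathcal Z^\circ$, and we set $y^j=y^0$ for $j<0$. A plan at time $k$ is extended into the past by $y(t)=y^{k+t}$ for $t\le0$. We abbreviate $s_k=s(y^k)$.

The first lemma says that a plan covers only a small fraction of the current slack. The second identifies the first move of an optimal plan. The lemmas of this section are proved in the Appendix.

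**Lemma 4.1.** *We have $s_k>0$, and every plan at time $k$ satisfies $s(y(1))\le2s_k$ and*
$$\|c-y^k\|_\infty\le\eta s_k,\qquad\|y(t)-y^k\|_\infty\le\eta s_k\quad(-\nu<t\le T).$$

**Lemma 4.2.** *If $s_k\ge2\varepsilon$, $\|y^k\|_\infty\le L+4$ and $y_1^k-r_1\ge1$, then every optimal plan at time $k$ satisfies $v_1(1)=-s(y(1))/\tau$.*

**Theorem 4.1.** *Assume (6) and (9). Let $\mathcal F$ be any $\gamma$-regular family for the constraints (8). Suppose that $\|y^0\|_\infty\le L$ and $|y_2^0-r_2|\ge6$.*

*(a) As long as the closed loop is defined and $8\varepsilon k\le\tau$,*
$$|y_2^k-y_2^0|\le2+8\varepsilon k/\tau,\qquad\text{and hence}\qquad|y_2^k-r_2|\ge3 .$$

*(b) If $\mathcal F$ is closed relative to $\mathcal X\times\mathcal Z$, the closed loop is defined for all $k$.*

*(c) If $\varepsilon=0$ and the closed loop is defined for all $k$, it converges to an equilibrium that has zero slack and is not the target.*

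*Proof.* Replacing $y$ by $-y$ if necessary, assume that $y_2^0-r_2\ge6$. Put $g_k=y_1^k-y_2^k\in[-1,1]$. We show by induction that, whenever $8\varepsilon k\le\tau$,
$$|y_i^{k+1}-y_i^k|\le g_k-g_{k+1}+8\varepsilon/\tau\qquad(i\ge2).\tag{10}$$

Summing (10) over the earlier steps gives $|y_i^k-y_i^0|\le2+8\varepsilon k/\tau\le3$ for $i\ge2$. Consequently $\|y^k\|_\infty\le L+4$ and $y_1^k-r_1\ge y_2^k-r_2-2\ge1$.

If $s_k\ge2\varepsilon$, Lemma 4.2 and (8) give
$$g_k-g_{k+1}\ge\frac{s_{k+1}}{\tau}-\frac{s_{k+1}}{2\tau}=\frac{s_{k+1}}{2\tau}\ge|y_i^{k+1}-y_i^k|.\tag{11}$$
If $s_k<2\varepsilon$, then $s_{k+1}<4\varepsilon$ by Lemma 4.1. In that case (8) gives
$$|y_i^{k+1}-y_i^k|+|g_{k+1}-g_k|\le2s_{k+1}/\tau\le8\varepsilon/\tau.$$
This proves (10), and (a) follows.

For (b), problem (1) is initially feasible by (R1) and remains feasible by (R2). If $\mathcal Z$ is closed, the feasible set is compact. If $\mathcal Z=\mathcal Z^\circ$, Lemma 4.1 confines every feasible $c$ to the set $\{s(c)\ge s_k/2,\ \|c\|_\infty\le L+5\}$. This is a compact subset of $\mathcal Z^\circ$, so the feasible set is again compact.

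For (c), inequality (11) holds at every step, so $\sum_{k\ge1}s_k\le4\tau$. By (8), the velocities are summable. Thus $y^k$ converges to a position with zero slack, which differs from $r$ by (a). By (7), the state converges to the corresponding equilibrium. ∎

**Corollary 4.1.** *Assume (6), and fix the weights, a horizon $T\ge\nu$ and a number $p<1$. There are a polytope $\mathcal X\subset\mathcal X_0$ and a set of pairs (initial equilibrium, target), of relative volume at least $p$ in $\mathcal Z^\circ\times\mathcal Z^\circ$, with the following property. For each such pair and every family in Propositions 3.1 and 3.2, the closed loop without a margin stays a fixed distance from the target. With a sufficiently small margin $\varepsilon>0$, it does so for $\Omega(1/\varepsilon)$ steps.*

*Proof.* Take $\tau=C_*(T+\gamma_0)$, which is possible because $\gamma_0$ does not depend on the constraints. The pairs with $\|y^0\|_\infty>L$ or $|y_2^0-r_2|<6$ have relative volume $O(m/L)$. Choose $L$ large and apply Theorem 4.1(a). ∎

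**Remark 4.1.** In general, (8) involves all subsystems. For the distributed schemes, the subsystems involved are taken to be neighbours when the weights are fixed. Section 5.1 shows that two subsystems suffice.

**Remark 4.2.** For RTI, Lemma 4.1 and Theorem 4.1 give $x^k-x_e^k\to0$, while $x_e^k$ does not tend to $x_r$. This contradicts [1, Lemma 4.4] and the convergence from all feasible states derived from it in the proof of [1, Theorem 4.1]. That proof needs $x^k$ to enter a neighbourhood of $x_e^k$ whose size depends on $x_e^k$, and this size tends to zero at the boundary. The same construction contradicts the convergence statement in [7, Theorem 3.1]. It does not contradict recursive feasibility or local stability.

We now show that the order $1/\varepsilon$ is attained. From here on, $\mathcal X$ and $\mathcal U$ are arbitrary as in Section 2, and (6) is not needed.

Let $K$ satisfy $(A+BK)^\top P(A+BK)-P\preceq-Q-K^\top RK$. Let $\mathcal E$ be a symmetric convex body with $(A+BK)\mathcal E\subset\rho\mathcal E$ for some $\rho<1$. The unit ball of $\|\cdot\|_P$ always qualifies, and a contractive product of local ellipsoids, when one exists, keeps the distributed structure. We translate and scale $\mathcal E$, in the spirit of [12]:
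$$
\begin{aligned}
\omega(x_e)&=\max\{\omega\ge0:\ x_e+\omega\mathcal E\subset\mathcal X,\ u_e+\omega K\mathcal E\subset\mathcal U\},\\
\mathcal F_{\mathcal E}&=\{(x,x_e):\ x_e\in\mathcal Z,\ x-x_e\in\omega(x_e)\mathcal E\}.
\end{aligned}
$$
The function $\omega$ is a minimum of finitely many affine functions. Hence $\mathcal F_{\mathcal E}$ is convex and is covered by Proposition 3.1. Let $V_k$ be the optimal value of (1).

**Lemma 4.3.** *Let $\mathcal F=\mathcal F_{\mathcal E}$, $T\ge1$, $\varepsilon\in(0,1)$ and $x_r\in\mathcal Z_\varepsilon$. Then $V_k$ is nonincreasing, and there is $d>0$, independent of $\varepsilon$, $x_r$ and the initial state, such that*
$$V_k-V_{k+T+1}\ge d\min\{V_k,\ \varepsilon\sqrt{V_k}\}.$$

**Theorem 4.2.** *In the setting of Lemma 4.3, there is a constant $C$, independent of $\varepsilon$ and $x_r$, such that from every feasible initial state and for every $\delta\in(0,1)$,*
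$$\|x^k-x_r\|\le\delta\qquad\text{for all }k\ge C\big(1/\varepsilon+\log(1/\delta)\big).$$

*Proof.* By compactness, $V_0$ is bounded independently of $\varepsilon$. While $V_k\ge\varepsilon^2$, Lemma 4.3 shows that $\sqrt{V_k}$ drops by at least $d\varepsilon/2$ every $T+1$ steps. Afterwards, $V_k$ decreases geometrically at a rate independent of $\varepsilon$. Finally, $V_k\ge\|x^k-x_e^k\|_Q^2+\|x_e^k-x_r\|_S^2$, which dominates a fixed multiple of $\|x^k-x_r\|^2$. ∎

For the pairs in Corollary 4.1 and any fixed small accuracy, the best settling time among these families is therefore $\Theta(1/\varepsilon)$.

**Remark 4.3.** Multiplying $S$ by a factor $\lambda\ge1$ only lowers $C_*$, so a heavier offset cost does not remove the deadlock. For heavy offset costs, the restriction on $T$ in (9) has the right order in $\tau$. Indeed, suppose that $T$ is long enough for the straight transfer to an interior target. Then $V_0$ is bounded independently of $\lambda$. For large $\lambda$, every plan within that bound has its equilibrium in a fixed $\mathcal Z_{\varepsilon'}$ with $\varepsilon'>0$. The closed loop of $\mathcal F_{\mathcal E}$ without a margin then coincides with the one for margin $\varepsilon'$, which converges by Theorem 4.2.

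## 5 EXAMPLES

The first example gives explicit numbers for the deadlock of RTI. The second keeps the constraints fixed and lets the horizon grow.

### 5.1 Two-Vehicle Example

Vehicle $i\in\{1,2\}$ has state $x_i=(y_i,v_i)$ and dynamics $y_i^+=y_i+u_i$, $v_i^+=u_i$. For a horizon $T\ge2$, let $\tau=10(T+1)$ and impose
$$|y_i|\le5,\qquad|u_i|\le1,\qquad\tau|v_1|\le1-|y_1-y_2|,\qquad2\tau|v_2|\le1-|y_1-y_2|.$$
Thus the vehicles must slow down as their spacing error approaches its limit.

Take $Q_1=Q_2=\frac12I_4$, $R_i=1$, $S_i=I_2$ and $P_i=\operatorname{diag}(3,1)$. The gain $u_i=-(y_i-c_i)$ with small equal radii $a$ satisfies the conditions of RTI, with $F_1=\bar F_1=\frac a2\operatorname{diag}(-I_2,I_2)$ and $F_2=\bar F_2=-F_1$. Nondegenerate terminal sets are therefore available.

**Proposition 5.1.** *Starting at rest from $y^0=(3,3)$ with the origin as target, RTI has a minimizer at every step, and $y_2^k>2$ for all $k$.*

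*Proof.* Assume inductively that $-1<g_k\le0$ and $|y_2^k-3|\le-g_k$. Then $y_1^k>1$. Write $s=s_k$.

The terminal set contains states with $y=c$ and $v_i=\pm a_i$. Hence $a_1\le s(c)/\tau$ and $a_2\le s(c)/(2\tau)$. Since $|c_i-y_i(T)|\le a_i$, the step from $y(T)$ to $c$ also obeys the speed limits. As in the proof of Lemma 4.1, all slacks along these $T+1$ steps are at most $s/0.85$. Therefore
$$|c_1-y_1^k|\le s/8,\qquad|u_1(0)|\le s/8,\qquad|c_2-y_2^k|\le s/16 .$$
In particular, the feasible equilibria lie in a compact subset of $\mathcal Z^\circ$, and a minimizer exists.

Apply the perturbation from the proof of Lemma 4.2. Since $|c_2|\le c_1+1$, the offset cost has derivative at most $s(-\frac58c_1+\frac18)$. The only other terms that can increase are $\|y(0)-c\|^2$, $\|u(0)\|^2$ and $\|v(1)\|^2$, each with derivative at most $s/8$. The total is negative because $c_1\ge7/8$. Thus $v_1(1)=-s(y(1))/\tau$, and (11) holds. Together with $s_{k+1}>0$, this completes the induction. ∎

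For $T=2$, moving both vehicles at speed $1/60$ brings them to rest at the target in 181 steps. Under RTI, the second vehicle never covers a third of the distance.

### 5.2 Unstable Interconnected System Example

Consider the two scalar subsystems
$$x_1^+=3x_1-x_2-u_1,\qquad x_2^+=2x_2-u_2,\qquad x\in[-1,3]^2,\quad u\in[0,2]^2.\tag{12}$$
The equilibrium at the state $c$ has input $(2c_1-c_2,\,c_2)$. The target $x_r=(1,1)$ and its input are the centres of the two boxes. Margins are measured by scaling about these centres, so $\mathcal Z_\varepsilon$ is given by $u_e\in[\varepsilon,2-\varepsilon]^2$.

For $\delta\in(0,1)$, the state $(\delta,\delta)$ is an interior equilibrium. Equal inputs steer it to the target in $\lceil\log_2(1/\delta)\rceil$ steps.

**Theorem 5.1.** *Fix any weights for (12). There is $T_0$ such that, for every $T\ge T_0$ and all sufficiently small $\delta>0$, RTI behaves as follows at $x^0=(\delta,\delta)$.*

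*(a) With $\mathcal Z=\mathcal Z^\circ$, the problem is feasible but has no minimizer.*

*(b) With $\mathcal Z=\mathcal Z_0$, every minimizer gives $x_2^1=0$. No admissible inputs can then make $x_2$ positive.*

*(c) With $\mathcal Z=\mathcal Z_\varepsilon$ and $0<\varepsilon\le\delta$, we have $x_2^k<3\varepsilon\,2^{k-1}$ for all $k\ge1$.*

*Proof.* We first show that, with $\mu=2\chi\beta^2$,
$$\|x-c\|_\infty\le\mu x_2\qquad\text{for all }(x,c)\in\mathcal F.\tag{13}$$
For zero radii this is clear. Otherwise, the terminal set is a box with half-widths $h_i=a_i/\sqrt{P_i}$, and $\max_ih_i\le\chi\beta h_2$. Let $f$ be the $(2,2)$ entry of $A+BK$. By (5), $1-f\ge1/(2\beta)$. At the point $(c_1,c_2-h_2)$, the condition $u_2\ge0$ reads $c_2-fh_2\le2(c_2-h_2)$. Hence $x_2\ge c_2-h_2\ge(1-f)h_2$ throughout the box, which proves (13).

Choose $T_0\ge2$ such that, for all $T\ge T_0$,
$$S_1\big(\tfrac12\,3^{T-2}-\mu2^{T-1}\big)-S_2(1+\mu)2^{T-1}\ge S_1.\tag{14}$$
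Below, the constants in $O(\cdot)$ depend only on $T$ and the weights.

Take any plan and put $\xi=x_2(1)$. We have $x_2(t+1)\le2x_2(t)$, and $x_2(T)\ge0$ by (13). Therefore $\xi\le2\delta$ and $0\le x_2(t)\le2^{t-1}\xi$ for $1\le t\le T$. Similarly, $x_1(t+1)\le3x_1(t)$ and $x_1(T)\ge c_1-\mu x_2(T)$, where $c_1\ge0$. It follows that all states and inputs of the plan, and $c$, are $O(\delta)$.

Suppose that $\xi>0$, and let $\zeta\in[0,\xi/3]$. Define a second trajectory by keeping $u_1$ and steering so that $x_2'(t)=\zeta$ for $1\le t\le T$. The required inputs $u_2'(0)=2\delta-\zeta$ and $u_2'(t)=\zeta$ are admissible. Set $c'=x'(T)$. Then
$$x_1'(T)-x_1(T)=\sum_{t=1}^{T-1}3^{T-1-t}\big(x_2(t)-\zeta\big)\ge3^{T-2}\big(\xi-\tfrac32\zeta\big)\ge\tfrac12\,3^{T-2}\xi .$$
Together with (13), this gives
$$c_1'-c_1\ge\big(\tfrac12\,3^{T-2}-\mu2^{T-1}\big)\xi,\qquad c_2'-c_2\ge-(1+\mu)2^{T-1}\xi .$$
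By (14), $c_1'\ge\xi$. For small $\delta$, both equilibrium inputs at $c'$ therefore lie in $[\zeta,1]$, and the state constraints hold.

Up to a constant, the cost is a homogeneous quadratic form in the plan minus $2(S_1c_1+S_2c_2)$. The two plans are $O(\delta)$ and differ by $O(\xi)$. By (14), the cost changes by at most $-2S_1\xi+O(\delta\xi)$, which is negative for small $\delta$.

In case (a), every plan has $c_2>0$, so $\xi>0$ by (13). The choice $\zeta=\xi/3$ then improves it. In case (b), the choice $\zeta=0$ improves every plan with $\xi>0$. In case (c), the choice $\zeta=\varepsilon$ improves every plan with $\xi\ge3\varepsilon$. The remaining statements follow from $x_2^+\le2x_2$. ∎

## 6 CONCLUSION

Online reconfiguration of terminal sets and controllers does not replace a margin on the artificial equilibria. For systems satisfying (6) and a given cost and horizon $T\ge\nu$, suitable polytopic constraints deadlock all the terminal families of Section 3. With a margin, the best settling time on these constraints has exact order $1/\varepsilon$. For RTI, long horizons are not a general remedy either.

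The lower bound does not cover barrier terms in the offset cost, or sets of artificial equilibria that depend on the target. It also remains open whether one fixed polytopic system can deadlock at all horizons with interior minimizers at every step.

## APPENDIX

**Proof of Lemma 4.1.** Extend the plan by the successor $x(T+1)$ provided by (R2). Then $x(t)\in\mathcal X_\tau$ for all $t\le T+1$. By (8),
$$\|v(t)\|_\infty\le\frac{s(y(t))}{\tau},\qquad|s(y(t))-s(y(t-1))|\le|v_1(t)|+|v_2(t)|\le\frac{3}{2\tau}s(y(t)).$$
Thus each of two consecutive slacks is at least $1-3/(2\tau)$ times the other. Since $s_0>0$, this gives $s_k>0$.

As $\tau\ge3(T+1)$, Bernoulli's inequality gives $s(y(t))\le2s_k$ for $|t|\le T+1$. Hence $\|v(t)\|_\infty\le2s_k/\tau$ for these $t$, and $\|y(t)-y^k\|_\infty\le2Ts_k/\tau$ for $-\nu<t\le T$.

By (7), $x(T+1)-x(T)=\sum_j\Phi_jv(T+1-j)$. Property (R2) then yields
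$$\|c-y(T)\|_\infty\le\gamma\|H\|_{2\to\infty}\|x(T+1)-x(T)\|\le b\gamma s_k/\tau .$$
The claimed bounds follow because $b\ge2$. ∎

**Proof of Lemma 4.2.** Write $s=s_k$ and $\bar c=y^k-\frac s2e_1$, where $e_1$ is the first unit vector. Then $s(\bar c)\ge s/2\ge\varepsilon$, $s(\bar c)>0$ and $\|\bar c\|_\infty\le L+5$. Hence $\bar c$ is the position of an equilibrium $\bar x\in\mathcal Z$.

Suppose that an optimal plan has $-\tau v_1(1)<s(y(1))$. For small $\theta>0$, leave the past unchanged and set
$$y_\theta(t)=(1-\theta)y(t)+\theta\bar c\quad(1\le t\le T),\qquad c_\theta=(1-\theta)c+\theta\bar c .$$
By (7), this defines a trajectory from $x^k$. We show that it is feasible and cheaper.

*Feasibility.* All positions remain in the box $\|y\|_\infty\le L+6$, so the constraints $\mathcal X_0\times\mathcal U$ hold. For $t\ge2$, the pair $(y_\theta(t),v_\theta(t))$ is a convex combination of $(y(t),v(t))$ and $(\bar c,0)$. It therefore satisfies the speed limits.

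For $t=1$, the pair is a convex combination of $(y(1),v(1))$ and $(\bar c,-\frac s2e_1)$. The latter satisfies every speed limit except possibly $-\tau v_1\le s(y)$. That limit is strict at $\theta=0$, so it holds for small $\theta$.

Since $T\ge\nu$, the terminal state depends only on positions at times $t\ge1$. The new terminal pair is thus $(1-\theta)(x(T),x_e)+\theta(\bar x,\bar x)$, which lies in $\mathcal F$ by (R1).

*Cost.* Let $w(t)=y(t)-c$. The perturbed deviations are $(1-\theta)w(t)+\theta p(t)$, where $p(t)=y(t)-\bar c$ for $t\le0$ and $p(t)=0$ for $t\ge1$. The terminal cost and the stage costs with $t\ge\nu$ are multiplied by $(1-\theta)^2$, so they do not increase.

By Lemma 4.1, $\|w(t)\|_\infty\le2\eta s$ and $\|p(t)\|_\infty\le(\frac12+\eta)s\le1$ for $-\nu<t\le T$. At $\theta=0$, each of the first $\nu$ stage costs therefore has derivative
$$-2q(w,w)+2q(w,p)\le4\Lambda\eta s .$$

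Lemma 4.1 also gives $c_1-r_1\ge1/2$, and we have $\|c-r\|_\infty\le2(L+6)$. The offset cost thus has derivative
$$2\sigma(c-r)^\top(\bar c-c)=-\sigma s(c_1-r_1)+2\sigma(c-r)^\top(y^k-c)\le-\frac{\sigma s}{2}+4\sigma m(L+6)\eta s .$$

Since $\eta\le b/C_*$, the total derivative is at most $-\sigma s/4<0$. This contradicts optimality. ∎

**Proof of Lemma 4.3.** Write $V_k=G_k+O_k$, where $O_k=\|x_e^k-x_r\|_S^2$, and put $\Delta_k=V_k-V_{k+1}$. For the optimal plan at time $k$, let
$$w_k(t)=\big(Q^{1/2}(x(t)-x_e^k),\ R^{1/2}(u(t)-u_e^k)\big),\qquad0\le t\le T,$$
where $u(T)=u_e^k+K(x(T)-x_e^k)$. The shifted plan is feasible at time $k+1$ and costs at most $V_k-\|w_k(0)\|^2$. Hence $\Delta_k\ge\|w_k(0)\|^2\ge0$.

We first bound $G_k$. The cost is $\|z\|^2$ for an affine function $z$ of the plan, and the feasible set is convex. Every feasible $z$ and the optimal $z^*$ therefore satisfy $\|z-z^*\|^2\le\|z\|^2-\|z^*\|^2$. Applied to the shifted plan, this gives
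$$\|w_k(t+1)-w_{k+1}(t)\|\le\sqrt{\Delta_k}\qquad(0\le t<T).$$
By induction, $\|w_k(t)\|\le\sum_{j=0}^t\sqrt{\Delta_{k+j}}$. Consequently, for a constant $C_1$ that depends only on $T$ and the weights,
$$G_k\le C_1(V_k-V_{k+T+1}).\tag{15}$$

Next we move the equilibrium. The function $\omega$ is concave, Lipschitz and nonnegative on $\mathcal Z_0$, with $\omega(0)>0$. Thus $\omega\ge\varepsilon\omega(0)$ on $\mathcal Z_\varepsilon$. In the norm with unit ball $\mathcal E$, the distance from $x_e^k$ to the terminal state of the shifted plan is at most
$$\rho\,\omega(x_e^k)\le\omega(x_e^k)-(1-\rho)\varepsilon\omega(0).$$
Hence there is $d_1>0$, independent of $\varepsilon$, with the following property. The shifted plan remains feasible when $x_e^k$ is replaced by $(1-\theta)x_e^k+\theta x_r$, provided that $\theta\in[0,1]$ and $\theta\sqrt{O_k}\le d_1\varepsilon$.

By the triangle inequality, there is $D\ge1$, also independent of $\varepsilon$, such that
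$$V_{k+1}\le\big(\sqrt{G_k}+D\theta\sqrt{O_k}\big)^2+(1-\theta)O_k .$$

If $G_k\ge O_k/(64D^2)$, then $G_k\ge V_k/(65D^2)$, and (15) proves the claim. Otherwise $O_k\ge V_k/2$. The choice $\theta=\min\{1/(4D^2),\,d_1\varepsilon/\sqrt{O_k}\}$ then gives $\Delta_k\ge\theta O_k/2$, which also proves the claim. ∎
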